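# Fix One Factor and Project: A Short Proof and a Correction of the S²FT Generalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yang et al. (NeurIPS 2024) compares two ways of fine-tuning a deep linear network. It bounds the out-of-distribution risk of structured sparse fine-tuning (S²FT) from above and that of low-rank adaptation (LoRA) from below. We derive both comparisons from one projection lemma, without solving for either method's weights. For S²FT, the factor improves from $1+3\varepsilon^2$ to the optimal $1+\varepsilon^2$, and the rank hypothesis disappears. The LoRA inequality is false under its printed hypothesis, as a $3\times3$ example shows. It holds for all label shifts exactly when the adapter rank is at least the rank of the fine-tuning residual, and it is then an equality. For every smaller rank, Ptolemy's inequality gives a sharp replacement.

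## 1 Introduction

Fine-tuning on one task can damage a model's performance on another. Yang et al. [1] study this effect for LoRA [2], which trains a low-rank update, and for S²FT, which trains a few selected rows. Their main theorem (Theorem 4.2, formally Theorem F.8) says that S²FT nearly preserves the out-of-distribution (OOD) risk of the pre-trained model, whereas LoRA pays for the whole label shift.

Their proof treats the methods separately. It computes each minimum-norm solution through pseudoinverses, with a truncated singular value decomposition (SVD) for LoRA. It then substitutes these formulas into the risk and estimates the resulting terms.

We use a fact common to both methods: *once the left factor is fixed, training the right factor projects the target orthogonally.* S²FT prescribes the projection, and LoRA chooses it. For a single layer with a frozen factor, this fact appears in Zhu et al. [3]. Applying it to both methods has three benefits.

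**Short Proof.** After one application of Pythagoras' theorem, each comparison takes a few lines. No pseudoinverse formula, SVD or minimum-norm selection is needed.

**Sharp Bounds.** The conclusions hold for every risk minimizer, and each bound is attained.

**Correct Rank Condition.** The printed LoRA claim is false, so it cannot be proved as stated. We prove it for every rank at which it is valid, which is also the range supported by the argument in [1]. We cover the remaining ranks with a corrected inequality.

## 2 Small Rank or Large Rank?

We first recall the model and test the printed claim on an example. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\operatorname{col}$ denotes column space.

**Setup.** The pre-trained network is $f^{\rm pre}(x)=Wx$, where $W=W_L\cdots W_1$ and $W_j\in\mathbb R^{d_j\times d_{j-1}}$. Fix a layer $\ell$. Put $A=W_L\cdots W_{\ell+1}$ and $F=W_{\ell-1}\cdots W_1$, with empty products equal to the identity. The adapted network is
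$$f_{U,V}(x)=A(W_\ell+UV^\top)Fx .$$

The fine-tuning task ($k=\mathrm i$) and the OOD task ($k=\mathrm o$) follow $y=B^{(k)}x+\epsilon$, with finite second moments and $\mathbb E[\epsilon\mid x]=0$. Write $\Sigma_k=\mathbb E[xx^\top]$ for task $k$. Under squared loss, the excess risk of a linear predictor is
$$\mathcal E^{(k)}(x\mapsto Mx)=\mathbb E\|(B^{(k)}-M)x\|^2=\|(B^{(k)}-M)\Sigma_k^{1/2}\|^2. \tag{1}$$

As in [1, Theorem F.8], the limit $n\to\infty$ means that training minimizes the population risk, or equivalently $\mathcal E^{(\mathrm i)}$.

- **LoRA** minimizes over $U\in\mathbb R^{d_\ell\times r}$ and $V\in\mathbb R^{d_{\ell-1}\times r}$, where $r\ge1$.
- **S²FT** fixes $U=U_S$ and minimizes over $V\in\mathbb R^{d_{\ell-1}\times s}$. The columns of $U_S$ are the standard basis vectors indexed by a set $S$ of size $s$.

Let $f^{\rm LoRA}$ and $f^{\rm S^2FT}$ be any resulting networks. The minimum-norm solutions of [1] are special cases, as is their choice $s=\lfloor r(d_\ell+d_{\ell-1})/d_{\ell-1}\rfloor$. The residual rank is
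$$\rho=\operatorname{rank}\Sigma_f^{(\mathrm i)},\qquad \Sigma_f^{(\mathrm i)}=(B^{(\mathrm i)}-W)\Sigma_{\mathrm i}(B^{(\mathrm i)}-W)^\top .$$
The next two assumptions are those of [1].

**Assumption 2.1 (Distribution Shift).** We have $\Sigma_{\mathrm i}=\Sigma_{\mathrm o}=\Sigma$. For some $\varepsilon>0$, the orthogonal projection $P_S$ onto $\operatorname{col}(AU_S)$ satisfies
$$\|P_S(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma^{1/2}\|^2\le\varepsilon^2\,\mathcal E^{(\mathrm o)}(f^{\rm pre}).$$

**Assumption 2.2 (Realizability).** We have $B^{(\mathrm i)}=A\tilde BF$ for some matrix $\tilde B$.

**Printed Claim.** Under these assumptions and the condition $s,r\le\rho$, Theorem F.8 of [1] asserts that $\mathcal E^{(\mathrm o)}(f^{\rm S^2FT})\le(1+3\varepsilon^2)\mathcal E^{(\mathrm o)}(f^{\rm pre})$ and
$$\mathcal E^{(\mathrm o)}(f^{\rm LoRA})\ge\|(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma^{1/2}\|^2. \tag{2}$$

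**Counterexample.** Let $\Sigma$ and all pre-trained layers equal $I_3$. Take $r=1$, so that $s=2$, and set
$$S=\{1,2\},\qquad B^{(\mathrm i)}=\operatorname{diag}(3,1,2),\qquad B^{(\mathrm o)}=\operatorname{diag}(3,1,1).$$
The residual $T=B^{(\mathrm i)}-W=\operatorname{diag}(2,0,1)$ has rank $2$, so $s,r\le\rho$. Assumption 2.2 is immediate. Assumption 2.1 holds for every $\varepsilon>0$, because its left side is zero.

Write a LoRA update as $uv^\top$ with $\|u\|=1$. Its in-distribution excess risk is
$$\|T-uv^\top\|^2=5-4u_1^2-u_3^2+\|v-T^\top u\|^2 .$$
This is minimal exactly when $uv^\top=\operatorname{diag}(2,0,0)$. Hence $f^{\rm LoRA}(x)=B^{(\mathrm o)}x$, and (2) reads $0\ge1$.

**Observations.** The rank condition appears to have been reversed in print. The lower bound in [1, Theorem F.11] subtracts a term proportional to $\max(0,\rho-r)$, and so it yields (2) when $r\ge\rho$.

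## 3 Theoretical Analysis

Denote the pre-trained OOD error and the size of the label shift by
$$g=\mathcal E^{(\mathrm o)}(f^{\rm pre})^{1/2},\qquad h=\|(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma^{1/2}\|.$$
Put $\theta=r/\rho$ if $r<\rho$, and $\theta=1$ otherwise.

**Theorem 3.1 (Out-of-distribution Excess Risk).** *Under Assumptions 2.1 and 2.2, all population minimizers satisfy the following.*

*(a) For every $s$,*
$$\mathcal E^{(\mathrm o)}(f^{\rm S^2FT})\le(1+\varepsilon^2)\,\mathcal E^{(\mathrm o)}(f^{\rm pre}).$$

*(b) If $r\ge\rho$, then (2) holds with equality:*
$$\mathcal E^{(\mathrm o)}(f^{\rm LoRA})=h^2 .$$

*(c) If $r<\rho$, then*
$$\mathcal E^{(\mathrm o)}(f^{\rm LoRA})^{1/2}\ge\sqrt\theta\,h-\sqrt{1-\theta}\,g .$$

Parts (a) and (b) strengthen the theorem of [1] with its rank condition corrected. Part (c) preserves the qualitative message of that theorem at the other ranks. For any $r$, S²FT has strictly smaller OOD risk than LoRA whenever
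$$\sqrt\theta\,h>\big(\sqrt{1+\varepsilon^2}+\sqrt{1-\theta}\big)\,g .$$
The complete proof is in Appendix B.

## 4 Analysis

### 4.1 Sharpness

The next result shows that both bounds and the rank condition are optimal. It is proved in Appendix C.1.

**Proposition 4.1.**

1. *For every $\varepsilon>0$, equality holds in (a) for some instance with $g>0$.*
2. *Fix any network, any $S$, any realizable fine-tuning task with $\rho>r$, and any LoRA minimizer. Then (2) fails for some OOD task satisfying Assumption 2.1 with a suitable $\varepsilon$.*
3. *For all integers $1\le r<\rho$ and all $g,h>0$ making the right side of (c) nonnegative, equality holds in (c) for some instance and some minimum-norm minimizer.*

### 4.2 Covariate Shift

On the way to their main theorem, Yang et al. prove bounds that allow unequal covariances and unrealizable targets (Theorems F.11 and F.15). The projection argument also covers that generality. Appendix C.2 recovers those bounds from one risk identity shared by the two methods. Theorem 3.1 does not depend on this extension.

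## 5 Related Work

The relevant earlier work falls into three groups.

**Analyses of S²FT.** The model, the assumptions and the comparison are due to Yang et al. [1], and we know of no other proof or correction of their theorem. Their informal sketch treats one layer with identity covariance. It notes that LoRA with enough rank fits the new task, while S²FT replaces only the selected rows. Their proof of Theorem F.15 also contains the orthogonal splitting used in (6), reached from the explicit solution.

**Linear Models of LoRA.** Zhu et al. [3, Lemma 4.2] show that freezing an orthonormal left factor in a single layer projects the target update. Lemma B.1 is that observation with frozen layers on both sides, and we also apply it at LoRA's learned factor. Xue and Mirzasoleiman [4] bound forgetting in a different linear model, where the two tasks have orthogonal signal subspaces.

**Classical Tools.** The projection view of rank-constrained least squares is standard in low-rank approximation [5] and reduced-rank regression [6], although we need no theorem from either. Ptolemy's inequality (see [7]) and its proof by inversion are classical. Appendix D includes that proof.

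## 6 Conclusion

In this model, both methods add an orthogonal projection of the fine-tuning residual to the pre-trained predictor. For S²FT, only the part of the label shift seen by the selected channels can increase the risk. For LoRA with enough rank, the whole residual is learned, and the OOD risk equals the squared label shift. With less rank, LoRA still learns a fraction at least $r/\rho$ of the squared residual, which gives the corrected lower bound.

## A Limitations

Like the theorem it replaces, Theorem 3.1 concerns population minimizers for one adapted layer of a linear network. We do not treat training dynamics or the separate finite-sample, in-distribution result [1, Theorem F.7].

## B Proofs for Theoretical Results in Section 3

### B.1 Notation

Define
$$C=F\Sigma^{1/2},\qquad T=(B^{(\mathrm i)}-W)\Sigma^{1/2},\qquad G=(B^{(\mathrm o)}-W)\Sigma^{1/2},\qquad Z=AUV^\top C .$$
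Then $\|G\|=g$ and $\|G-T\|=h$. Since $TT^\top=\Sigma_f^{(\mathrm i)}$, the matrix $T$ has rank $\rho$. Assumption 2.2 gives $T=A\Delta C$ with $\Delta=\tilde B-W_\ell$. By (1),
$$\mathcal E^{(\mathrm i)}(f_{U,V})=\|T-Z\|^2,\qquad \mathcal E^{(\mathrm o)}(f_{U,V})=\|G-Z\|^2. \tag{3}$$

### B.2 The Projection Lemma

**Lemma B.1.** *Fix $U$, and let $P$ be the orthogonal projection onto $\operatorname{col}(AU)$. The minimum of $\|T-Z\|$ over $V$ is attained, and $V$ attains it exactly when $Z=PT$.*

*Proof.* Since $PZ=Z$, Pythagoras' theorem gives
$$\|T-Z\|^2=\|(I-P)T\|^2+\|PT-Z\|^2 .$$
The columns of $PA\Delta$ lie in $\operatorname{col}(AU)$, so $PA\Delta=AUV_0^\top$ for some $V_0$. Taking $V=V_0$ gives $Z=PA\Delta C=PT$, which makes the last term zero. ∎

### B.3 Proofs for LoRA

*Proof of Theorem 3.1(b).* The space $\operatorname{col}(T)\subseteq\operatorname{col}(A)$ has dimension $\rho\le r$, so it equals $\operatorname{col}(AU')$ for some $U'$ with $r$ columns. By Lemma B.1 at $U'$, zero in-distribution excess risk is attainable. Every minimizer therefore has $Z=T$, and its OOD excess risk is $\|G-T\|^2=h^2$. ∎

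*Proof of Theorem 3.1(c).* Take any orthonormal basis $u_1,\dots,u_\rho$ of $\operatorname{col}(T)$. The numbers $\|u_j^\top T\|^2$ sum to $\|T\|^2$, and we order the basis so that they are nonincreasing. Choose $U'$ with $AU'=[u_1,\dots,u_r]$. A minimizer does at least as well as the fit that Lemma B.1 gives for $U'$, so
$$\|T-Z\|^2\le\sum_{j>r}\|u_j^\top T\|^2\le(1-\theta)\|T\|^2. \tag{4}$$
In a minimizing pair, $V$ is optimal for its own $U$. Lemma B.1 thus gives $Z=PT$, and
$$\|Z\|^2=\|T\|^2-\|T-Z\|^2\ge\theta\|T\|^2. \tag{5}$$
Ptolemy's inequality (Lemma D.1) gives
$$\|Z\|\,\|G-T\|\le\|G\|\,\|Z-T\|+\|T\|\,\|Z-G\| .$$
Insert (4) and (5), and divide by $\|T\|>0$. The result is $\sqrt\theta\,h\le\sqrt{1-\theta}\,g+\|G-Z\|$, which is the claim by (3). ∎

### B.4 Proof for Structured Sparse Fine-tuning

*Proof of Theorem 3.1(a).* Lemma B.1 gives $Z=P_ST$, so $G-Z=(I-P_S)G+P_S(G-T)$. The two summands are orthogonal. By Assumption 2.1,
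$$\mathcal E^{(\mathrm o)}(f^{\rm S^2FT})=\|(I-P_S)G\|^2+\|P_S(G-T)\|^2\le g^2+\varepsilon^2g^2. \tag{6}$$
This completes the proof of Theorem 3.1. ∎

## C Proofs for the Results in Section 4

### C.1 Proof of Proposition 4.1

(1) Use the network and the set $S$ of the counterexample. Choose the tasks so that $T=\operatorname{diag}(\varepsilon,0,1)$ and $G=\operatorname{diag}(0,0,1)$. Then $g=1$, Assumption 2.1 holds with equality, and the risk in (6) is $1+\varepsilon^2$.

(2) Given the minimizer $(U,V)$, set $\Sigma_{\mathrm o}=\Sigma_{\mathrm i}$ and $B^{(\mathrm o)}=W+AUV^\top F$. Then $G=Z$, so LoRA has zero OOD excess risk. However, $h=\|Z-T\|>0$ because $\operatorname{rank}Z\le r<\rho$. By (5), which involves only the fine-tuning task, $g=\|Z\|>0$. Assumption 2.1 therefore holds with $\varepsilon=h/g$.

(3) Let $\Sigma$ and all layers equal $I_\rho$. Put $t=\sqrt{g^2+h^2}$ and $T=tI_\rho/\sqrt\rho$. Every orthogonal projection $P$ satisfies $\|PT\|^2=t^2\operatorname{rank}(P)/\rho$. By Lemma B.1, LoRA minimizers exist and satisfy $\|Z\|^2=\langle Z,T\rangle=\theta t^2$. They form a closed set, so we may fix one of minimum norm.

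In the plane spanned by $T$ and $Z$, choose orthonormal coordinates with
$$T=(t,0),\qquad Z=t\big(\theta,\sqrt{\theta(1-\theta)}\big).$$
Let $G=(g^2/t,\;gh/t)$ in these coordinates, and set $B^{(\mathrm i)}=I+T$ and $B^{(\mathrm o)}=I+G$. Then $\|G\|=g$, $\|G-T\|=h$, and Assumption 2.1 holds with $\varepsilon=h/g$. Finally,
$$\|G-Z\|^2=g^2+\theta t^2-2\theta g^2-2gh\sqrt{\theta(1-\theta)}=\big(\sqrt\theta\,h-\sqrt{1-\theta}\,g\big)^2 .$$
∎

### C.2 Covariate Shift and Unrealizable Targets

We now drop Assumptions 2.1 and 2.2. Different minimizers may then have different OOD risks, so we select those minimizing $\|U\|^2+\|V\|^2$, as in [1].

Let $\dagger$ denote the pseudoinverse and $\Pi$ the orthogonal projection onto $\operatorname{col}(A)$. With $D=B^{(\mathrm i)}-W$, put
$$C=F\Sigma_{\mathrm i}^{1/2},\qquad T=D\Sigma_{\mathrm i}^{1/2},\qquad G=(B^{(\mathrm o)}-W)\Sigma_{\mathrm o}^{1/2},\qquad H=(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma_{\mathrm o}^{1/2},$$
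$$\Gamma=C^\dagger F\Sigma_{\mathrm o}^{1/2},\qquad N=\Sigma_{\mathrm o}^{1/2}-\Sigma_{\mathrm i}^{1/2}\Gamma,\qquad \tau=\sqrt{1-\theta}\,\|\Gamma\|_{\rm op}\|T\| .$$

**Proposition C.1.** *For either method, let $P$ be the orthogonal projection onto $\operatorname{col}(AU)$. Then*
$$\mathcal E^{(\mathrm o)}(f_{U,V})=\|(I-P)G\|^2+\|P(H+DN)\|^2. \tag{7}$$
*Moreover, $e=\mathcal E^{(\mathrm o)}(f^{\rm LoRA})^{1/2}$ satisfies*
$$e\ge\|H\|-\|(I-\Pi)B^{(\mathrm i)}\Sigma_{\mathrm o}^{1/2}\|-\|DN\|-\tau,$$
$$e\le\|(I-\Pi)B^{(\mathrm o)}\Sigma_{\mathrm o}^{1/2}\|+\|(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma_{\mathrm i}^{1/2}\Gamma\|+\|(B^{(\mathrm o)}-W)N\|+\tau .$$

*Proof.* Penrose [8] shows that, for any matrices of compatible sizes, the unique minimum-norm minimizer of $X\mapsto\|KXC-T\|$ is $K^\dagger TC^\dagger$. In both methods, $V$ is the minimum-norm minimizer for its own $U$. Hence $AUV^\top=PTC^\dagger$, and the OOD excess risk is $\|G-PT\Gamma\|^2$. Since $G-T\Gamma=H+DN$, Pythagoras' theorem gives (7).

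For LoRA, let $M=\Pi TC^\dagger C$. This is the orthogonal projection of $T$ onto the space of matrices $AXC$, so $(U,V)$ also minimizes $\|M-Z\|$. The target $M$ is realizable, with $\operatorname{rank}M\le\rho$ and $\|M\|\le\|T\|$. The comparisons in Appendix B.3, applied to $M$, give $\|M-Z\|^2\le(1-\theta)\|T\|^2$. Since $C^\dagger C\Gamma=\Gamma$, the matrix
$$R=(\Pi-P)T\Gamma=(M-Z)\Gamma$$
has norm at most $\tau$. Using $\Pi W=W$, we expand the error in the two ways used in [1]:
$$\begin{aligned}
G-PT\Gamma&=H+(I-\Pi)B^{(\mathrm i)}\Sigma_{\mathrm o}^{1/2}+\Pi DN+R\\
&=(I-\Pi)B^{(\mathrm o)}\Sigma_{\mathrm o}^{1/2}+\Pi(B^{(\mathrm o)}-B^{(\mathrm i)})\Sigma_{\mathrm i}^{1/2}\Gamma+\Pi(B^{(\mathrm o)}-W)N+R .
\end{aligned}$$
The triangle inequality gives both bounds. ∎

Theorem F.15 of [1] follows from (7) by writing $DN=B^{(\mathrm i)}N-AW_\ell FN$ and using $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$.

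Squaring the two LoRA bounds gives Theorem F.11 without its condition-number factor, and with the squares on two norms restored where the printed statement omits them. For the lower bound, use $(e+c)^2\le e^2/(1-\eta)+c^2/\eta$ for $0<\eta<1$, where $c$ is the sum of the three subtracted terms.

## D Auxiliary Result for Proofs

**Lemma D.1 (Ptolemy's Inequality).** *Any $a,b,c$ in a real inner product space satisfy*
$$\|a\|\,\|b-c\|\le\|b\|\,\|a-c\|+\|c\|\,\|a-b\| .$$

*Proof.* The claim is immediate if one of the vectors is zero. For nonzero $x$, put $x^*=x/\|x\|^2$. Expanding squares shows that
$$\|x^*-y^*\|=\frac{\|x-y\|}{\|x\|\,\|y\|}.$$
Now multiply the triangle inequality $\|b^*-c^*\|\le\|a^*-c^*\|+\|a^*-b^*\|$ by $\|a\|\,\|b\|\,\|c\|$. ∎
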